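# INITIALIZATION TRANSFER AND TARGET INFERENCE IN SINGULAR MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Neural networks, mixtures and matrix factorizations often have more components than the target population needs. Their Fisher information is then singular, and curvature-based guarantees for initialization transfer do not apply. We develop such guarantees for correctly specified analytic likelihoods of fixed dimension, under an envelope condition and without curvature or identifiability. From a source start that is close to the target in distribution, target gradient descent attains the root-$n$ rate. The usual Wald interval at the completed fit can nevertheless have coverage arbitrarily close to zero. We prove that one scoring step on unused target observations restores normal and chi-square limits at every singularity. For root-$n$ accurate fits, coverage is nearly uniform: the sample sizes at which it errs by more than $\epsilon$ lie in at most $C/\epsilon$ intervals $[2^j,2^{j+1})$, where $C$ does not depend on the target. A check with random restarts removes all conditions on source accuracy.

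## 1 INTRODUCTION

A model trained on a large source population is often larger than a target task requires. Some neurons or mixture components are then redundant, and the parameters that represent the target form a set with crossings and cusps. Removing the symmetries of the model does not restore curvature at these points. We ask whether a source start still leads to an accurate target fit, and whether that fit supports calibrated inference.

Anonymous (2026) answers both questions when the target Hessian is positive definite, gives a check of the completed fit for phase retrieval, and leaves deep networks open. Classical intervals for neural networks exclude redundant units (White, 1989; Hwang and Ding, 1997). At singularities, likelihood ratios and Wald statistics have nonstandard limits that depend on the unknown local geometry (Fukumizu, 2003; Drton, 2009; Watanabe, 2009; Drton and Xiao, 2016). Universal inference avoids these limits but is conservative (Wasserman, Ramdas and Balakrishnan, 2020), and the tests of Sturma, Drton and Leung (2024) use explicit polynomial constraints. Guarantees for iterative fitting concern particular models (Dwivedi et al., 2020; Huang and Gu, 2026; Wang, Charisopoulos and Fazel, 2026) or assume convergence and stability bounds for the updates (Ho et al., 2025).

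We give a theory for analytic models as a class. It rests on one geometric fact. Near the target distribution, the error of a fit lies almost entirely in the tangent space *at the fit*, even when the model has no tangent space at the target. This has three consequences.

First, every target has a basin defined by Hellinger distance. All empirical stationary points in it are root-$n$ accurate, and gradient descent reaches that accuracy in a number of steps sublinear in the sample size.

Second, one scoring step on fresh target data gives standard inference at every singularity. This includes normal intervals for the predictions of analytic networks of any depth, and chi-square tests of singular null models. The type of singularity need not be known. To our knowledge, no earlier procedure has these limits in this generality.

Third, we control the error uniformly over targets. Coverage can fail at a sample size that just begins to distinguish the target from a nearby singularity. We show that the total error over all dyadic ranges of sample size is bounded by one constant.

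The geometric fact is a Hilbert-space, quantitative form of a theorem of Whitney (1965). The descent argument follows Łojasiewicz (1965) and Absil, Mahony and Andrews (2005), and the bound across scales draws on Yomdin (1983) and Kurdyka (1998). The scoring step and test are due to Le Cam (1956) and Neyman (1959). Sample splitting for such steps appears in Bickel (1982) and, for a nonregular functional, in Luedtke and van der Laan (2016).

Section 2 defines the model, Sections 3 and 4 state the results, and Section 5 gives examples. All proofs are in the Supplementary Materials.

## 2 Analytic Models and Target Refinement

An observation is a Euclidean vector $Z=(X,Y)$, where the covariate $X$ may be absent. Let $f_\theta(z)>0$ be the conditional density of $Y$ given $X$ with respect to a measure $\mu_0$, and put $\mu=P_X\otimes\mu_0$. The covariate law $P_X$ need not be known. The parameter space $\Theta\subset\mathbb R^p$ is a compact box with nonempty interior.

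The target observations are independent with density $f_{\theta^*}$, where $\theta^*\in\Theta$. We write $\mathbb E_\theta$ for expectation under $f_\theta$, and $s_\theta=\nabla\log f_\theta$ for the score. We measure error by the Hellinger distance
$$h(\theta,\theta')^2=\int(f_\theta^{1/2}-f_{\theta'}^{1/2})^2\,d\mu .$$

**Condition 1** (Analytic model). *The maps $\theta\mapsto f_\theta(z)$ extend holomorphically, and measurably in $z$, to an open set $U\subset\mathbb C^p$ containing $\Theta$. The envelopes*
$$M(z)=\sup_{\theta\in U}|f_\theta(z)|,\qquad W(z)=M(z)\big/\inf_{\theta\in\Theta}f_\theta(z)$$
*satisfy $\int W^4M\,d\mu<\infty$.*

Condition 1 restricts neither the rank of the information nor the set of parameters that represent the target. It holds for every positive analytic model on a finite sample space, including latent class models. It also holds for Gaussian location mixtures with softmax weights, where $W(z)\le e^{C(1+\|z\|)}$, and for the networks of Section 5.

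For $m$ target observations, let $L_m(\theta)=-m^{-1}\sum_{j\le m}\log f_\theta(Z_j)$. From a start $u$, target refinement computes
$$\theta^0(u)=u,\qquad \theta^{t+1}(u)=\theta^t(u)-\eta\nabla L_m\{\theta^t(u)\}.\tag{1}$$
If a step would leave $\Theta$, the iterate stays where it is. Initialization transfer takes $u$ to be a source estimate $\widehat\theta_{\mathsf S}$.

## 3 Basin Entry without Curvature

A singular target has many representations, so we define its basin through distributions. For a margin $\kappa>0$, let
$$\mathbb B_{r,\kappa}=\{u\in\Theta: h(u,\theta^*)\le r,\ \operatorname{dist}(u,\partial\Theta)\ge\kappa\}.$$
Theorem 1 shows that refinement succeeds from all of these starts at once.

**Theorem 1.** *Assume Condition 1. There is $\eta_0>0$, depending only on the model, with the following property. For every $\theta^*\in\Theta$ and $\kappa>0$, there are $r>0$, $\alpha\in(0,1/2]$, $C<\infty$, and random variables $K_m$ with $\mathbb EK_m^2\le C$ such that, with probability at least $1-C/m$:*

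*(a) every stationary point $\theta$ of $L_m$ with $h(\theta,\theta^*)\le r$ satisfies $h(\theta,\theta^*)\le K_m/\sqrt m$;*

*(b) for every $u\in\mathbb B_{r,\kappa}$, $0<\eta\le\eta_0$ and $t\ge Cm^{1-\alpha}/\eta$,*
$$h\{\theta^t(u),\theta^*\}\le K_m/\sqrt m .$$

A source estimate with margin $\kappa$ enters the basin when its estimation error and the population difference, both in Hellinger distance, sum to at most $r$. For a fixed step size and large $m$, running $m$ updates suffices, so the exponent $\alpha$ need not be known.

## 4 Target Inference at Singularities

### 4.1 One scoring step

The parameter need not be identified, so we consider functionals of the distribution.

**Condition 2** (Estimable functional). *The real function $\phi$ is analytic near $\Theta$, and $|\phi(\theta)-\phi(\theta')|\le C\,h(\theta,\theta')$ on $\Theta$.*

By the two-point testing bound, this Lipschitz property is necessary for uniform root-$n$ estimation of $\phi$ by any method. Let $I(\theta)=\mathbb E_\theta s_\theta s_\theta^\top$, and let $q(\theta)$ be its rank. The Cramér–Rao bound is $\sigma(\theta)^2=\nabla\phi(\theta)^\top I(\theta)^+\nabla\phi(\theta)$, where $+$ denotes the pseudoinverse.

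Take a preliminary fit $\theta$, called the pilot, and $n$ further target observations independent of it. Write $\mathbb P_n$ for their average. We compute
$$\widehat I=\mathbb P_ns_\theta s_\theta^\top,\qquad \widehat v=\widehat I^{+}\,\mathbb P_ns_\theta,\qquad \widehat\phi=\phi(\theta)+\nabla\phi(\theta)^\top\widehat v,\qquad \widehat\sigma^2=\nabla\phi(\theta)^\top\widehat I^{+}\nabla\phi(\theta).\tag{2}$$
The interval is $\mathcal C_n(\beta)=\widehat\phi\pm z_{1-\beta/2}\widehat\sigma/\sqrt n$, with the usual normal quantile. The corrected log density is $\widehat\ell=\log f_\theta+\widehat v^\top s_\theta$. Both corrections are linear, and the model is never evaluated at $\theta+\widehat v$.

To test the model itself, choose an $\mathbb R^k$-valued function $g$, possibly depending on the pilot, with $\|g\|\le1$ and $\mathbb E_\theta g=0$. Let $g^\perp$ be its residual after projection on the scores in $L^2(f_\theta)$, and put $\Sigma=\mathbb E_\theta g^\perp g^{\perp\top}$. For a vector-valued function $a$, let $S(a)=n(\mathbb P_na)^\top(\mathbb P_naa^\top)^+(\mathbb P_na)$. The test statistic is
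$$Q=S\{(s_\theta,g)\}-S(s_\theta).$$

Theorem 2 gives the distributions of these statistics conditionally on the pilot. We fix $\sigma_0>0$ and set undefined ratios to zero.

**Theorem 2.** *Assume Conditions 1 and 2. For every $\theta^*\in\Theta$ there are $\alpha\in(0,1/2]$ and $C<\infty$ such that, for every $n$ and every pilot $\theta\in\Theta$, each approximation below has Kolmogorov error at most*
$$C\{n^{-1/8}+\sqrt n\,h(\theta,\theta^*)^{1+\alpha}\}.$$

*(a) If $\sigma(\theta)\ge\sigma_0$, then $\sqrt n\{\widehat\phi-\phi(\theta^*)\}/\widehat\sigma$ is approximately $\mathsf N(0,1)$.*

*(b) If $q(\theta)\ge1$, then $n\int(\widehat\ell-\log f_{\theta^*})^2f_{\theta^*}\,d\mu$ is approximately $\chi^2_{q(\theta)}$.*

*(c) If $\Sigma\succeq\sigma_0^2I_k$, then $Q$ is approximately $\chi^2_k$. If the observations instead have density $f_{\theta^*}(1+\xi/\sqrt n)$ for a fixed bounded $\xi$, the same holds with noncentrality $\|\Sigma^{-1/2}\mathbb E_\theta(\xi g^\perp)\|^2$, and $C$ may depend on $\sup|\xi|$.*

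The exponent $1+\alpha$ lets the pilot be less accurate than the final estimate. Fine-tuning on a fraction $1/\log n_{\mathsf T}$ of the $n_{\mathsf T}$ target observations is therefore enough, and splitting has no first-order cost. If the source estimate is within $o(n^{-1/(2+2\alpha)})$ of the target, it can itself be the pilot.

At an identifiable target with nonsingular information, (2) is the classical efficient estimator. Part (c) applies, for example, to the hypothesis that a Gaussian location mixture has at most a given number of components, including targets with fewer components.

### 4.2 Uniformity over target populations

The constants in Theorem 2 depend on the target. A pointwise limit could thus conceal poor coverage over a very long range of sample sizes. Theorem 3 excludes this.

**Theorem 3.** *Assume Conditions 1 and 2. There are numbers $b_n(\theta^*)\ge0$ such that each error in Theorem 2 is at most $b_n(\theta^*)\{1+nh(\theta,\theta^*)^2\}$, and*
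$$\sup_{\theta^*\in\Theta}\ \sum_{j=0}^\infty\ \max_{2^j\le n<2^{j+1}}b_n(\theta^*)<\infty .$$

Suppose that $\inf_\Theta\sigma>0$ and that the pilot satisfies $\mathbb E\,h^2\le C/n$ uniformly over targets. Maximum likelihood on an independent sample of size $n$ has the latter property, as shown after (8). For every target, coverage is then within $\epsilon$ of $1-\beta$ outside at most $C'/\epsilon$ dyadic ranges of $n$. The location of these ranges depends on the target, but $C'$ does not. Proposition 2 shows that the supremum cannot be moved inside the sum.

### 4.3 Checking the fit and restarting

An inaccurate source can lead to a spurious local minimum, which passes gradient and Hessian checks. We use a check of the fitted distribution instead. Fix functions $\psi_1,\psi_2,\dots$, bounded by one, whose integrals determine finite signed measures. Indicators of rational boxes are one choice. Define
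$$V_m(\theta)=\sum_{i=1}^m2^{-i}\Big[m^{-1/2}\sum_{j=1}^m\{\psi_i(Z_j)-\mathbb E_\theta(\psi_i\mid X_j)\}\Big]^2 .$$

Put $m=\lceil n_{\mathsf T}/\log n_{\mathsf T}\rceil$ and $n=n_{\mathsf T}-m$, and fix $0<\eta\le\eta_0$. The procedure has three steps.

1. On the first $m$ observations, run $m$ updates of (1) from $\widehat\theta_{\mathsf S}$. Accept the fit if $V_m\le\log m$.
2. After a rejection, repeat from an independent uniform point of $\Theta$, at most $m$ times.
3. Apply (2) to the accepted fit and the other $n$ observations. Report $\mathbb R$ if no fit was accepted.

**Theorem 4.** *Assume Conditions 1 and 2, $\inf_\Theta\sigma>0$, and that $\theta^*$ is interior to $\Theta$. For every source estimate in $\Theta$ independent of the target sample, a fit is accepted with probability tending to one, the number of restarts is bounded in probability, and*
$$\mathbb P\{\phi(\theta^*)\in\mathcal C_n(\beta)\}\longrightarrow1-\beta .$$
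*If the source estimate enters a basin of Theorem 1 with probability tending to one, the probability of any restart tends to zero.*

The corresponding result of Anonymous (2026, Theorem 4) uses the absence of spurious population minima in phase retrieval. Theorem 4 permits both spurious minima and singular targets.

## 5 Model Examples

### 5.1 Deep networks

Let $N_\theta(x)$ be jointly analytic in $\theta$ and $x\in\mathbb R^D$. This covers any depth and any combination of tanh, GELU, softplus, softmax attention, skip connections, and layer normalization with a positive stabilizing constant. In regression, $Y$ is $N_\theta(X)$ plus Gaussian noise of known variance. In classification, $N_\theta(X)$ is a softmax vector of class probabilities.

**Proposition 1.** *Suppose that the support of $P_X$ is compact with nonempty interior and that the output layer has free biases. Then Condition 1 holds. For every $x_0\in\mathbb R^D$, each coordinate $\phi(\theta)$ of $N_\theta(x_0)$ satisfies Condition 2 and $\inf_\Theta\sigma>0$.*

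Theorems 1–4 thus apply to network predictions, however many units or layers are redundant.

### 5.2 Rank-one factorization

Let $Z=\theta\theta^\top+G$ with $\Theta=[-1,1]^p$ and $p\ge2$. Here $G$ is standard Gaussian on the symmetric matrices with the Frobenius inner product. Let $\phi(\theta)=\|\theta\|^2$. Conditions 1 and 2 hold, and $\sigma(\theta)=1$ for $\theta\ne0$.

**Proposition 2.** *(a) Let $\theta^*=0$. If (2) is computed at an interior local maximizer of the likelihood of the same $n$ observations, its limiting coverage is at most $(1-\beta/2)^p$.*

*(b) For every $c>0$ there are targets $\theta_n^*$ and nonzero deterministic pilots $\theta_n$ with $nh(\theta_n,\theta_n^*)^2=O(1)$ such that the statistic in Theorem 2(a) converges to $\mathsf N(-c,1)$.*

The interval in part (a) is the ordinary Wald interval at the completed fit. Its coverage tends to zero as $p$ grows, so independence of the pilot cannot be dropped from Theorem 2.

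## 6 Discussion and Limitations

In an analytic model, the source only has to supply a distribution near the target. Target refinement then finds a tangent space that nearly contains the remaining error, and fresh observations estimate that error by a linear step. Different pilots can give different tangent spaces and different variances. The limit that remains free of the source is that of the studentized statistic.

The geometry needs more than smoothness. The infinitely differentiable mean curve $e^{-1/\theta^2}(\cos\theta^{-2},\sin\theta^{-2})$ meets every ray from the origin at angle $\pi/4$, so Lemmas 2 and 3 fail for it. The mean curves $(\theta^k,\theta^{k+1})$ show that the exponent in Lemma 2 can be arbitrarily small.

Our results assume fixed dimension, bounded parameters and a correct likelihood, whereas the regular theory of Anonymous (2026) allows general smooth losses. The constants are not explicit, and ReLU networks are not covered.

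## REFERENCES

Absil, P.-A., Mahony, R. and Andrews, B. (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization* **16**, 531–547.

Anonymous (2026). Initialization transfer for nonconvex statistical estimation. Submission to *ICLR 2027*.

Bentkus, V. (2003). On the dependence of the Berry–Esseen bound on dimension. *Journal of Statistical Planning and Inference* **113**, 385–402.

Bickel, P. J. (1982). On adaptive estimation. *Annals of Statistics* **10**, 647–671.

Drton, M. (2009). Likelihood ratio tests and singularities. *Annals of Statistics* **37**, 979–1012.

Drton, M. and Xiao, H. (2016). Wald tests of singular hypotheses. *Bernoulli* **22**, 38–59.

Dwivedi, R., Ho, N., Khamaru, K., Wainwright, M. J., Jordan, M. I. and Yu, B. (2020). Singularity, misspecification and the convergence rate of EM. *Annals of Statistics* **48**, 3161–3182.

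Fukumizu, K. (2003). Likelihood ratio of unidentifiable models and multilayer neural networks. *Annals of Statistics* **31**, 833–851.

Ho, N., Khamaru, K., Dwivedi, R., Wainwright, M. J., Jordan, M. I. and Yu, B. (2025). Instability, computational efficiency and statistical accuracy. *Journal of Machine Learning Research* **26**(65), 1–68.

Huang, C. and Gu, Y. (2026). From good starts to optimal inference: generalized latent factor models with missing data. *arXiv:2609.11740*.

Hwang, J. T. G. and Ding, A. A. (1997). Prediction intervals for artificial neural networks. *Journal of the American Statistical Association* **92**, 748–757.

Kurdyka, K. (1998). On gradients of functions definable in o-minimal structures. *Annales de l'Institut Fourier* **48**, 769–783.

Le Cam, L. (1956). On the asymptotic theory of estimation and testing hypotheses. *Proceedings of the Third Berkeley Symposium* **1**, 129–156.

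Łojasiewicz, S. (1965). *Ensembles semi-analytiques*. IHES lecture notes.

Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Annals of Statistics* **44**, 713–742.

Neyman, J. (1959). Optimal asymptotic tests of composite statistical hypotheses. In *Probability and Statistics: The Harald Cramér Volume*, 213–234. Wiley.

Ruiz, J. M. (1993). *The Basic Theory of Power Series*. Vieweg.

Sturma, N., Drton, M. and Leung, D. (2024). Testing many constraints in possibly irregular models using incomplete U-statistics. *Journal of the Royal Statistical Society, Series B* **86**, 987–1012.

van den Dries, L. and Miller, C. (1996). Geometric categories and o-minimal structures. *Duke Mathematical Journal* **84**, 497–540.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

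Wang, J., Charisopoulos, V. and Fazel, M. (2026). Local linear convergence of gradient methods for overparameterized Gaussian mixtures. *arXiv:2605.30936*.

Wasserman, L., Ramdas, A. and Balakrishnan, S. (2020). Universal inference. *Proceedings of the National Academy of Sciences* **117**, 16880–16890.

Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.

White, H. (1989). Some asymptotic results for learning in single hidden-layer feedforward network models. *Journal of the American Statistical Association* **84**, 1003–1013.

Whitney, H. (1965). Tangents to an analytic variety. *Annals of Mathematics* **81**, 496–549.

Yomdin, Y. (1983). The geometry of critical and near-critical values of differentiable mappings. *Mathematische Annalen* **264**, 495–515.

---

# SUPPLEMENTARY MATERIALS

Constants $c,C>0$ may change from line to line. They are independent of $\theta^*$ except where Lemma 2 is used.

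## A Standard Results

**Power series** (Ruiz, 1993). The ring of convergent real power series is Noetherian. Every ideal $\mathcal I$ equals $\bigcap_j(\mathcal I+\mathfrak m^j)$, where $\mathfrak m$ is the maximal ideal. Membership in $\mathcal I+\mathfrak m^j$ is a linear condition on finitely many coefficients. Hence a convergent series that is a coefficientwise limit of members of $\mathcal I$ belongs to $\mathcal I$.

**Definable sets** (van den Dries and Miller, 1996). We call globally subanalytic sets and functions *definable*. They include polynomials and analytic functions restricted to compact boxes. They are closed under Boolean operations, projections, composition, suprema and infima. We use four properties.

- (D1) If $x$ lies in the closure of a definable set $S$, there is a curve, analytic near $t=0$, that starts at $x$ and lies in $S$ for small $t>0$.
- (D2) A definable function that tends to zero as $t\downarrow0$ is $O(t^\alpha)$ for some $\alpha>0$.
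- (D3) A definable family of nonempty sets has a definable selection.
- (D4) Given finitely many definable functions of $(x,t)$ with $t$ real, there is $N$ such that, for every $x$, removing at most $N$ values of $t$ leaves intervals on which all the functions are continuously differentiable and monotone.

**Maximal inequality** (van der Vaart and Wellner, 1996, Theorems 2.7.11, 2.14.2 and 2.14.5). Let $\mathbb G_m=\sqrt m(\mathbb P_m-\mathbb E)$. Suppose that $w$ ranges over a bounded Euclidean set, $|a_w|\le B$, and $|a_w-a_{w'}|\le B\|w-w'\|$. Then
$$\mathbb E\sup_w|\mathbb G_ma_w|^2\le C\,\mathbb EB^2,\tag{3}$$
where $C$ depends only on the index set.

**Normal approximation** (Bentkus, 2003). Consider $n$ independent copies of a centered vector $T$ with identity covariance, in fixed dimension. On convex sets, the law of their normalized sum differs from the standard normal law by at most $C\,\mathbb E\|T\|^3/\sqrt n$.

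## B Geometry of Analytic Models

Let $\mathcal H$ be the Hilbert space with norm $\|a\|_M^2=\int a^2/M\,d\mu$. We write
$$\Delta=f_\theta-f_{\theta^*},\qquad d=\|\Delta\|_M,\qquad \partial_v=v^\top\nabla_\theta .$$
For $w=(\theta,\theta',v_0,v)$ in $\mathcal W=\Theta^2\times[-1,1]^{1+p}$, put
$$a_w=v_0(f_\theta-f_{\theta'})+\partial_vf_\theta,\qquad c_i(w)=\int\psi_ia_w\,d\mu .$$
Let $\mathcal D$ be the set of scalar multiples of the functions $a_w$. By Cauchy's estimates, derivatives of $f_\theta$ of any fixed order are at most $CM$ on a complex neighborhood of $\Theta$. Hence the $c_i$ and $\|a_w\|_M^2$ are analytic in $w$, and $\int a_w\,d\mu=0$.

### B.1 Reduction to finitely many coordinates

The first lemma is a form of Cartan's division theorem with bounds.

**Lemma 1.** *There are an integer $K$ and a finite cover of $\mathcal W$ by closed boxes such that, on each box and for $z$ outside one null set,*
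$$a_w(z)=M(z)\sum_{i\le K}c_i(w)A_i(w,z),\qquad |A_i|+\|\nabla_wA_i\|\le C,\tag{4}$$
*where each $A_i$ is analytic in $w$ and measurable in $z$.*

*Proof.* Fix $w_0\in\mathcal W$ and a small complex polydisc $P$ centered there. Let $\mathcal A(P)$ be the real Hilbert space of square-integrable holomorphic functions on $P$ that are real at real points. Its norm controls all derivatives on smaller polydiscs. The functions $\bar a_z:w\mapsto a_w(z)/M(z)$ are bounded in $\mathcal A(P)$.

Let $E$ be the closed span of the $c_i$ in $\mathcal A(P)$. If $e\perp E$, then $\int\psi_i\langle\bar a_z,e\rangle M\,d\mu=0$ for every $i$, so $\langle\bar a_z,e\rangle=0$ almost everywhere. By separability, $\bar a_z\in E$ for almost every $z$.

The ideal of germs at $w_0$ generated by all the $c_i$ is generated by $c_1,\dots,c_K$ for some $K$. By Section A, it contains the germ of every member of $E$. For smaller polydiscs $P_l$ shrinking to $w_0$, consider the Hilbert spaces
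$$E_l=\Big\{(e,A_1,\dots,A_K)\in E\times\mathcal A(P_l)^K:\ e=\sum_ic_iA_i\text{ on }P_l\Big\}.$$
Their projections to the first coordinate cover $E$. By the Baire and open mapping theorems, one projection is onto. A surjection between Hilbert spaces has a bounded linear right inverse. Applying it to $\bar a_z$ gives (4) on a box around $w_0$.

Compactness gives a finite cover. We take the largest $K$ and set unused $A_i$ to zero. □

Cauchy–Schwarz gives $|c_i(w)|\le C\|a_w\|_M$. Lemma 1 therefore implies, for $a\in\mathcal D$,
$$|a|\le C\|a\|_MM,\qquad \|a\|_M\le C\max_{i\le K}\Big|\int\psi_ia\,d\mu\Big|,\qquad \|a\|_M^2\le\int\frac{a^2}{f_\theta}\,d\mu\le C\|a\|_M^2 .\tag{5}$$
Let $R(\theta)=\mathbb E_{\theta^*}\log(f_{\theta^*}/f_\theta)$. The standard inequalities between divergences and (5) give
$$d^2/4\le h(\theta,\theta^*)^2\le R(\theta)\le\int\Delta^2/f_\theta\,d\mu\le Cd^2 .\tag{6}$$

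### B.2 The error is almost tangent

To treat the density and the functional together, define in $\mathcal H\oplus\mathbb R$
$$F=\big(\Delta,\ \phi(\theta)-\phi(\theta^*)\big),\qquad J_\theta v=\big(\partial_vf_\theta,\ \partial_v\phi(\theta)\big).$$
Write $|\cdot|$ for the norm of this space. Condition 2 and (6) give $d\le|F|\le Cd$. When no functional is involved, take $\phi=0$.

The quantity $|F-J_\theta v|^2$ is a polynomial in $v$ with coefficients analytic in $(\theta,\theta^*)$. It is therefore definable.

**Lemma 2.** *For every $\theta^*$ there are $\alpha\in(0,1/2]$ and $C$ such that each $\theta\in\Theta$ admits $v\in\mathbb R^p$ with*
$$\|v\|\le Cd^\alpha,\qquad |F-J_\theta v|\le Cd^{1+\alpha}.$$

*Proof.* If $d=0$, take $v=0$. On $\{d>0\}$, define
$$G(\theta)=\inf_v\{\|v\|+|F-J_\theta v|/|F|\}\le1 .$$
We claim that $G\to0$ as $d\to0$. Otherwise some set $\{d>0,\ G\ge\epsilon\}$ has a limit point with $d=0$. By (D1), an analytic curve $\theta(t)$ starts at that point and lies in the set for small $t>0$.

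Cauchy's estimates show that $F\{\theta(t)\}$ is a convergent power series in $\mathcal H\oplus\mathbb R$. Thus $F=t^la+O(t^{l+1})$ for some $l\ge1$ and $a\ne0$. For $v=t\theta'(t)/l$,
$$J_{\theta(t)}v=\frac tl\frac{dF}{dt}=t^la+O(t^{l+1}).$$
Hence $G\{\theta(t)\}=O(t)$, a contradiction.

The definable function $t\mapsto\sup\{G(\theta):0<d\le t\}$ therefore tends to zero. By (D2) and $G\le1$, we have $G\le Cd^\alpha$ throughout $\{d>0\}$. Since $d$ is bounded, we may decrease $\alpha$ to at most $1/2$. □

### B.3 A bound across all scales

For $F\ne0$, let $\omega(\theta,\theta^*)=\min_v|F-J_\theta v|/|F|\in[0,1]$. For an integer $l$, let
$$\omega_l(\theta^*)=\sup\{\omega(\theta,\theta^*):2^{-l-1}<|F|\le2^{-l}\},$$
with value zero if the set is empty.

**Lemma 3.** $\sup_{\theta^*\in\Theta}\sum_l\omega_l(\theta^*)<\infty$.

*Proof.* Because $\Theta$ is connected, $|F|$ takes every value in $(0,T]$, where $T=\max_\theta|F|$. For $t\in(0,T]$, let $\Omega(t)$ be the supremum of $\omega$ on $\{|F|=t\}$. By (D3), choose $\theta(t)$ in this level set with $\omega\{\theta(t),\theta^*\}\ge\Omega(t)/2$, definably in $(\theta^*,t)$. Put
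$$w(t)=(\theta(t),\theta^*,1,0),\qquad y_i(t)=\frac{c_i\{w(t)\}}t,\qquad y_0(t)=\frac{\phi\{\theta(t)\}-\phi(\theta^*)}t .$$
The functions $y_0,\dots,y_K$ are definable and bounded by $C$.

By (D4), we can remove at most $N$ points, with $N$ independent of $\theta^*$, so that two properties hold on each remaining interval:

- The first box of Lemma 1 that contains $w(t)$ is constant.
- The functions $\Omega$, $y_0,\dots,y_K$ and the coordinates of $\theta(t)$ are continuously differentiable and monotone.

Consider the unit vector $u(t)=F\{\theta(t)\}/t$. By (4),
$$u(t)=\Big(M\sum_{i=1}^Ky_i(t)A_i\{w(t),\cdot\},\ y_0(t)\Big),\qquad |u'|\le C\Big(\sum_{i=0}^K|y_i'|+\|\theta'\|\Big).$$
A monotone function bounded by $C$ has variation at most $2C$. Hence $\int_0^T|u'|\,dt\le C$, uniformly in $\theta^*$.

Differentiating $tu=F$ gives $u-J_{\theta(t)}\theta'(t)=-tu'$. Thus $\omega\{\theta(t),\theta^*\}\le t|u'|$, and
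$$\int_0^T\Omega(t)\,\frac{dt}t\le2\int_0^T|u'|\,dt\le C.\tag{7}$$

Suppose that the $l$th dyadic block and both of its neighbors lie in one interval of monotonicity. Then $\Omega\ge\omega_l$ throughout one neighbor, so $\omega_l\log2$ is at most the integral of $\Omega(t)/t$ over that neighbor. By (7), these blocks contribute at most $C$ in total. At most $3(N+1)$ other blocks meet $(0,T]$, and each contributes at most one. □

## C Proofs for Basin Entry

We first bound the empirical process relative to the size of each direction. Define
$$\Xi_m=\sup\frac1{\|a_w\|_M}\left|\mathbb G_m\frac{a_w}{tf_\theta+(1-t)f_{\theta^*}}\right|,$$
where $t\in[0,1]$ and $w=(\theta,\theta^*,v_0,v)\in\mathcal W$ has $\|a_w\|_M>0$.

**Lemma 4.** $\mathbb E\,\Xi_m^2\le C$ *uniformly in $m$ and $\theta^*$.*

*Proof.* Use (4) and $|c_i(w)|\le C\|a_w\|_M$. It then suffices to bound the empirical process of each of the finitely many classes
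$$\frac{MA_i(w,\cdot)}{tf_\theta+(1-t)f_{\theta^*}} .$$
These functions are bounded by $CW$ and are Lipschitz in $(w,t)$ with constant $CW^2$. Since $W\ge1$ and $\mathbb E_{\theta^*}W^4\le\int W^4M\,d\mu$, inequality (3) applies. □

### C.1 Proof of Theorem 1

*Proof.* Put $\varepsilon=\Xi_m/\sqrt m$, $\rho=8\varepsilon+m^{-1/2}$, and $\mathcal E(\theta)=L_m(\theta)-L_m(\theta^*)$.

*Step 1: The loss.* The identity $\log(f_\theta/f_{\theta^*})=\int_0^1\Delta/(f_{\theta^*}+t\Delta)\,dt$ gives $|\mathcal E-R|\le\varepsilon d$. By (6),
$$d^2/4-\varepsilon d\le\mathcal E\le Cd^2+\varepsilon d.\tag{8}$$
In particular, $d^2/8\le\mathcal E\le Cd^2$ when $d>\rho$. A global minimizer of $L_m$ has $\mathcal E\le0$ and hence $d\le4\varepsilon$. With Lemma 4, this proves the claim about maximum likelihood in Section 4.2.

*Step 2: The gradient.* Since $\int\partial_vf_\theta\,d\mu=0$, every $v$ satisfies
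$$\Big|\partial_vL_m(\theta)-\int\frac{\Delta\,\partial_vf_\theta}{f_\theta}\,d\mu\Big|\le\varepsilon\|\partial_vf_\theta\|_M .$$
By (5), this gives $\|\nabla L_m\|\le C(d+\varepsilon)$.

Now take $v$ from Lemma 2. For $d$ at most a small constant $\bar d$, the integral is at least $d^2-Cd^{2+\alpha}\ge d^2/2$, and $\|\partial_vf_\theta\|_M\le2d$. If $\rho<d\le\bar d$, it follows that $\partial_vL_m\ge d^2/4$, and so
$$\|\nabla L_m(\theta)\|\ge cd^{2-\alpha}\ge c\,\mathcal E(\theta)^{1-\alpha/2}.\tag{9}$$
This proves (a) with $r\le\bar d/2$ and $K_m=C(1+\Xi_m)$.

*Step 3: The iterates stay in the box.* On $\Theta$ we have $\|\nabla^2L_m\|_{\rm op}\le C\,\mathbb P_mW^2$. By Chebyshev's inequality, this is at most a constant $1/\eta_0$ with probability at least $1-C/m$. Work on that event.

Write $\mathcal E_t$, $d_t$ and $g_t$ for the values of $\mathcal E$, $d$ and $\|\nabla L_m\|$ at $\theta^t(u)$. Every executed step satisfies $\mathcal E_{t+1}\le\mathcal E_t-\eta g_t^2/2$, so $\mathcal E_t$ is nonincreasing.

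Let $T$ be the first time that $d_t\le\rho$. For $t<T$,
$$d_t^2\le8\mathcal E_t\le8\mathcal E_0\le Cr^2 .$$
Thus (9) applies at these times when $r$ is small.

Suppose that $t<T$ and that all earlier steps were executed. For $j<t$, concavity and (9) give
$$\mathcal E_j^{\alpha/2}-\mathcal E_{j+1}^{\alpha/2}\ge\frac{\alpha\eta}4\,\mathcal E_j^{\alpha/2-1}g_j^2\ge c\eta g_j .$$
Summing yields $\|\theta^t(u)-u\|\le Cr^\alpha$. The next proposed step has length $\eta g_t\le Cr$. Choose $r$ so that these two bounds sum to less than $\kappa$. By induction, every step before time $T$ is executed.

*Step 4: The number of updates.* For $t+1<T$, convexity of $x^{\alpha-1}$ and (9) give
$$\mathcal E_{t+1}^{\alpha-1}-\mathcal E_t^{\alpha-1}\ge(1-\alpha)\mathcal E_t^{\alpha-2}\,\eta g_t^2/2\ge c\eta .$$
Before time $T$ we have $\mathcal E_t\ge1/(8m)$. Hence $T\le Cm^{1-\alpha}/\eta$.

For $t\ge T$, monotonicity and (8) give $\mathcal E_t\le\mathcal E_T\le C\rho^2$, and then $d_t\le C\rho$. None of the events used depends on $u$ or $\eta$. Inequality (6) now proves (b). □

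## D Proofs for Target Inference

We condition on the pilot $\theta$. Choose $v$ to minimize $|F-J_\theta v|$, and denote the minimum by $\zeta$. Thus $\zeta\le|F|\le Cd$. Put
$$\tau=n^{-1/8}+n^{1/4}d+\sqrt n\,\zeta .$$
Let the observations have density $f_{\theta^*}(1+\xi/\sqrt n)$, where $\xi=0$ except in the last claim of Theorem 2(c).

Let $e$ be a vector of at most $p+k$ functions that are centered and orthonormal in $L^2(f_\theta)$. Assume that $\|e\|\le CW$ and that their span contains the scores. Define $\gamma$ by $v^\top s_\theta=\gamma^\top e$, and set
$$\Gamma=\mathbb P_nee^\top,\qquad \widehat\gamma=\Gamma^{-1}\mathbb P_ne .$$

**Lemma 5.** *Suppose that $\tau$ is below a small constant. There is a random vector $G$ whose law differs from $\mathsf N\{\mathbb E_\theta(\xi e),I\}$ by at most $C\tau$ on convex sets. Outside an event of probability $C\tau$, the matrix $\Gamma$ is invertible and*
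$$\|\sqrt n(\widehat\gamma+\gamma)-G\|\le C\tau,\qquad \|\Gamma^{-1}-I\|_{\rm op}(1+\|G\|)\le C\tau .$$

*Proof.* By (5), $\|\gamma\|\le C\|\partial_vf_\theta\|_M\le Cd$. The remainder $\Delta-\partial_vf_\theta$ belongs to $\mathcal D$, so it is bounded by $C\zeta M$. Consequently,
$$\mathbb E_{\theta^*}e=-\int\Delta\,e\,d\mu=-\gamma+O(\zeta),\qquad \mathbb E_{\theta^*}ee^\top=I+O(d).$$
Under the sampling law, this gives
$$\mathbb Ee=-\gamma+n^{-1/2}\mathbb E_\theta(\xi e)+O(\zeta+n^{-1/2}d),\qquad \mathbb Eee^\top=I+O(d+n^{-1/2}),\qquad \mathbb E\|e\|^4\le C .$$

Take $G=\mathbb G_ne+\mathbb E_\theta(\xi e)$. Its covariance is $I+O(d+n^{-1/2})$. The normal approximation in Section A, followed by a total variation comparison of the two normal laws, proves the distributional claim.

Since $d\le n^{-1/4}$, Chebyshev's inequality gives $\|\Gamma^{-1}-I\|_{\rm op}\le Cn^{-1/4}$ and $\|G\|\le n^{1/8}$ outside an event of probability $Cn^{-1/4}$. This proves the second bound. For the first, write
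$$\sqrt n(\widehat\gamma+\gamma)=\Gamma^{-1}\{G+O(\sqrt n\zeta+d)\}+(I-\Gamma^{-1})\sqrt n\,\gamma .$$
The last term is $O(n^{1/4}d)$, and $\Gamma^{-1}G-G=O(n^{-1/8})$. □

### D.1 Proof of Theorem 2

*Proof.* We show that each Kolmogorov error is at most $C\tau$, with $C$ independent of $\theta^*$. We may assume that $\tau$ is small. Each comparison variable below has a bounded density, so a perturbation of size $C\tau$ changes its distribution function by at most $C\tau$.

For (a) and (b), let $e$ be an orthonormal basis of the score space. By (5), $\|e\|\le CW$. Write $s_\theta=Ae$, where $A$ has full column rank. Then $A^\top v=\gamma$, and $A^\top\widehat v=\widehat\gamma$ whenever $\Gamma$ is invertible.

*(a)* Differentiating the bound in Condition 2 gives $|\partial_x\phi(\theta)|\le C\|\partial_xf_\theta\|_M$ for every direction $x$. This holds at interior points and, by continuity, on all of $\Theta$. Hence $\nabla\phi(\theta)=A\lambda$ for some $\lambda$, with $\|\lambda\|=\sigma(\theta)$ and $\widehat\sigma^2=\lambda^\top\Gamma^{-1}\lambda$.

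The choice of $v$ gives $\phi(\theta)-\phi(\theta^*)=\lambda^\top\gamma+O(\zeta)$. On the event in Lemma 5,
$$\frac{\sqrt n\{\widehat\phi-\phi(\theta^*)\}}{\widehat\sigma}=\frac{\sqrt n\,\lambda^\top(\widehat\gamma+\gamma)+O(\sqrt n\zeta)}{(\lambda^\top\Gamma^{-1}\lambda)^{1/2}}=\frac{\lambda^\top G}{\|\lambda\|}+O(\tau).$$

*(b)* Taylor's theorem and (5) give $\log(f_\theta/f_{\theta^*})=\Delta/f_\theta+O(d^2W^2)$. Hence
$$\widehat\ell-\log f_{\theta^*}=(\widehat\gamma+\gamma)^\top e+O(\zeta W+d^2W^2).$$
Since $\mathbb E_{\theta^*}ee^\top=I+O(d)$ and $\sqrt n\,d^2\le\tau^2$, the square root of the statistic is $\|G\|+O(\tau)$.

*(c)* Append $\Sigma^{-1/2}g^\perp$ to the basis as a second block. The enlarged vector still satisfies $\|e\|\le CW$, and the second block of $\gamma$ is zero. When $\Gamma$ is invertible, $S$ depends only on the span of its argument. The partitioned inverse formula then gives
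$$Q=n\,\widehat\gamma_2^\top\{(\Gamma^{-1})_{22}\}^{-1}\widehat\gamma_2 .$$
By Lemma 5, $Q^{1/2}=\|G_2\|+O(\tau)$. The mean of $G_2$ is $\Sigma^{-1/2}\mathbb E_\theta(\xi g^\perp)$, which gives the stated noncentrality.

It remains to bound $\tau$. Lemma 2 gives $\zeta\le Cd^{1+\alpha}$. If $d\le n^{-3/8}$, then $n^{1/4}d\le n^{-1/8}$. Otherwise $d^\alpha\ge n^{-1/4}$, so $n^{1/4}d\le\sqrt n\,d^{1+\alpha}$. Finally, $d\le2h$ by (6). □

### D.2 Proof of Theorem 3

*Proof.* The preceding proof bounds each error by $C\tau$, uniformly in $\theta^*$. The first two terms of $\tau$ sum to at most $2n^{-1/8}(1+nd^2)$. The third term vanishes if $F=0$.

Suppose that $2^{-l-1}<|F|\le2^{-l}$ and $2^j\le n<2^{j+1}$. Then
$$\frac{\sqrt n\,\zeta}{1+n|F|^2}\le\omega_l(\theta^*)\min\Big\{\sqrt n|F|,\frac1{\sqrt n|F|}\Big\}\le C\omega_l(\theta^*)\,2^{-|l-j/2|}.$$
Because $|F|\le Ch$, we may take
$$b_n(\theta^*)=C\Big\{2^{-j/8}+\sum_l\omega_l(\theta^*)\,2^{-|l-j/2|}\Big\}.$$
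The sum over $j$ is at most $C\{1+\sum_l\omega_l(\theta^*)\}$. Lemma 3 bounds it uniformly. □

### D.3 Proof of Theorem 4

*Proof.* Put $\psi_i^\theta=\psi_i-\mathbb E_\theta(\psi_i\mid X)$. Its target mean is $-\int\psi_i\Delta\,d\mu$. It is bounded by two and is Lipschitz in $\theta$ with constant
$$C\int M(X,y)\,d\mu_0(y)\le C\,\mathbb E_{\theta^*}(W\mid X).$$
By (3), $\Upsilon_m^2=\sum_i2^{-i}\sup_\theta|\mathbb G_m\psi_i^\theta|^2$ has bounded expectation. For $m\ge K$, the second inequality in (5) and the triangle inequality give, simultaneously for all $\theta$,
$$c\sqrt m\,d-\Upsilon_m\le V_m(\theta)^{1/2}\le C\sqrt m\,d+\Upsilon_m .\tag{10}$$

Fix a basin of Theorem 1. By that theorem and the upper bound in (10), with probability tending to one, every start in the basin produces an accepted fit. This proves the last claim of Theorem 4.

For $\kappa=\operatorname{dist}(\theta^*,\partial\Theta)/2$, the basin contains a neighborhood of $\theta^*$. Each restart therefore enters it with a fixed positive probability. Hence the number of restarts is bounded in probability, and a fit is accepted with probability tending to one.

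By the lower bound in (10), the accepted fit satisfies
$$d=O_{\mathbb P}\{(\log m/m)^{1/2}\}=O_{\mathbb P}(\log n/\sqrt n),$$
whatever its start. It is independent of the last $n$ observations. The conditional error in Theorem 2(a) thus tends to zero in probability, and bounded convergence gives the coverage limit. □

## E Proofs for the Model Examples

### E.1 Proof of Proposition 1

*Proof.* By compactness, $N_\theta(x)$ extends holomorphically and boundedly to one complex neighborhood of $\Theta$, for all $x$ in the support of $P_X$. In classification, $M$ and $W$ are then bounded. In regression with noise variance $\nu^2$,
$$M\le e^{-y^2/(2\nu^2)+C(1+|y|)},\qquad W\le e^{C(1+|y|)}.$$
This proves Condition 1. In both models, $h(\theta,\theta')$ and $\|f_\theta-f_{\theta'}\|_M$ are comparable to $\|N_\theta-N_{\theta'}\|_{L^2(P_X)}$.

Suppose that Condition 2 fails. Apply (D1) to the graph of the ratio
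$$\frac{\|f_\theta-f_{\theta'}\|_M}{|\phi(\theta)-\phi(\theta')|}$$
over the set where its denominator is nonzero. This gives an analytic curve $(\theta(t),\theta'(t))$ along which the ratio tends to zero.

Expand the difference of the networks as
$$N_{\theta(t)}(x)-N_{\theta'(t)}(x)=t^la(x)+O(t^{l+1}),$$
uniformly on compact sets, where $a$ is the first coefficient that is not identically zero. Such a coefficient exists because the denominator is nonzero along the curve.

The function $a$ is analytic, so it is nonzero on an open subset of the support of $P_X$. The numerator of the ratio is therefore at least $ct^l$, while its denominator is $O(t^l)$. This is a contradiction.

Finally, let $v$ be the direction of the relevant output bias. Then $\partial_v\phi$ is bounded away from zero, and $v^\top I(\theta)v$ is bounded above. Since $\sigma(\theta)^2\ge(\partial_v\phi)^2/\{v^\top I(\theta)v\}$, we obtain $\inf_\Theta\sigma>0$. □

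### E.2 Proof of Proposition 2

*Proof.* Condition 1 holds as in Gaussian regression. The Hellinger distance is comparable to $\|\theta\theta^\top-\theta'\theta'^\top\|_F$, and $\phi=\operatorname{tr}(\theta\theta^\top)$, which gives Condition 2.

For $\theta\ne0$, put $u=\theta/\|\theta\|$ and $\mathcal T=\{\theta v^\top+v\theta^\top:v\in\mathbb R^p\}$. The coordinates of $Z-\theta\theta^\top$ in an orthonormal basis of $\mathcal T$ form an orthonormal basis of the scores. The projection of $I_p$ on $\mathcal T$ is $uu^\top$, so $\sigma(\theta)=1$. In both parts, the sample second-moment operator of $Z-\theta\theta^\top$ tends to the identity. Thus $\widehat\sigma=1+o_{\mathbb P}(1)$ on $\{\theta\ne0\}$.

*(a)* Let $\overline Z$ be the sample mean. An interior local minimizer of $\|\theta\theta^\top-\overline Z\|_F^2$ satisfies $\overline Z\theta=\|\theta\|^2\theta$. The second-order condition gives $\overline Z\preceq\|\theta\|^2I_p$ on $\theta^\perp$. Hence $\|\theta\|^2=\max\{\lambda_{\max}(\overline Z),0\}$.

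The mean score vanishes, so $\widehat\phi=\|\theta\|^2$. The limiting coverage is therefore $\mathbb P\{\lambda_{\max}(G)\le z_{1-\beta/2}\}$. The diagonal entries of $G$ are independent standard normal variables, and each is at most $\lambda_{\max}(G)$. This probability is thus at most $(1-\beta/2)^p$.

*(b)* Take $\theta_n^*=n^{-1/4}(\sqrt c,0,\dots,0)^\top$ and $\theta_n=n^{-1/4}(0,1,0,\dots,0)^\top$. The two mean matrices differ by $O(n^{-1/2})$, so $nh^2=O(1)$. Formula (2) gives
$$\widehat\phi=u^\top\overline Zu+o_{\mathbb P}(n^{-1/2})=\overline Z_{22}+o_{\mathbb P}(n^{-1/2}).$$
Here $\sqrt n\,\overline Z_{22}$ is standard normal and $\sqrt n\,\phi(\theta_n^*)=c$, which gives the limit $\mathsf N(-c,1)$. □
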